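# Stabilization of Controllable Linear Systems with a Prescribed Constant Settling Time: A Short Proof by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyakov and Krstic proved that any controllable delay-free linear system can be stabilized by a static feedback, with a gain depending on the initial state, so that every non-zero trajectory reaches the origin exactly at a prescribed time. We give a short self-contained proof of their theorem, including the two algebraic claims that they quote from earlier work. The first claim follows from a trace computation and the second from a separating hyperplane. No canonical form of the plant and no existence theorem for differential inclusions is used.

## 1 Introduction

A linear plant can be brought to rest at a prescribed instant by a feedback whose gain grows without bound in time [17]. A continuous autonomous closed loop cannot have the same settling time for all non-zero initial states, since the settling time decreases along trajectories [3]. Polyakov and Krstic avoided this obstacle by letting the gain of a homogeneous static feedback depend on the initial state. Their main theorem [16, Theorem 2] makes four claims for a controllable pair $\{A,B\}$:

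1. a linear equation defining a dilation is solvable;
2. a system of LMIs (Linear Matrix Inequalities) defining a gain is feasible;
3. for the homogeneity degree $-1$, the settling time of the closed loop is constant;
4. the solutions of this closed loop are unique.

Most of the difficulty lies in the first two claims, which [16] takes from Zimenko, Polyakov, Efimov and Perruquetti [18]. The existence proofs known to us first put the plant into a block form [14] or split it into integrator chains [4], and then construct the matrices in the new coordinates. For an integrator chain and the degree $-1$, explicit solutions in terms of Hankel matrices are given in [6]. For the last two claims, [16] uses a gradient formula for the homogeneous norm, Filippov's existence theorem and a continuation theorem.

In this paper, both algebraic problems are treated through their duals. In each case the only obstruction to solvability is a non-zero matrix that annihilates $B$, $AB$, $A^2B,\dots$, and controllability excludes it. The reduction to a canonical form and the construction of the LMI solution thus disappear. For the closed loop, one identity gives existence, uniqueness and the settling time together.

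To the best of our knowledge, the two duality arguments are new for these equations, although the techniques are classical. The trace argument adapts the first step of the usual proof of the Jacobson–Morozov theorem (see [8]). Separation is a standard way to prove feasibility of LMIs [5], [2]; see [11, Lemma 10] for a recent use in stabilization.

The remaining ingredients are known, and we reprove them for completeness. The properties of an arbitrary solution of the first equation are stated in [15, Theorem 3], and the eigenvector and commutation arguments that we use for them appear in the proof of [10, Theorem 6]. The function $\Theta$ below is a controllability function in the sense of Korobov [9] that equals the time of motion [6]; its relation to homogeneity is studied in [13]. The explicit formula for the trajectories is a case of [15, Corollary 1].

Section 2 states the problem and Section 3 collects the preliminaries. Section 4 proves the theorem and deduces its version for a known input delay with zero initial control. An example and conclusions follow.

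*Notation.* $I_n$ is the identity matrix; $\operatorname{tr}$ is the trace; $P\succ0$ (resp., $P\succeq0$) means that $P$ is symmetric and positive definite (resp., semidefinite); a matrix is anti-Hurwitz if all its eigenvalues have positive real parts; $\theta^{M}=e^{M\ln\theta}$ for $\theta>0$ and a square matrix $M$; $\mathcal K$ is the class of continuous strictly increasing functions $[0,\infty)\to[0,\infty)$ vanishing at $0$.

## 2 Problem statement

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t-\tau),\quad t>0,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and the pair $\{A,B\}$ is controllable. The matrix $B$ need not have full rank. Except in Section 4.2, $\tau=0$.

Let $\tilde n$ be the least integer such that $\operatorname{rank}[B,AB,\dots,A^{\tilde n-1}B]=n$. Controllability is used only in the following form: for any real or complex matrix $N$ with $n$ columns,
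$$NA^kB=0\ \text{ for } 0\le k<\tilde n\quad\Longrightarrow\quad N=0. \tag{2}$$
The same holds with any $A+BK_0$ in place of $A$, since this replacement does not change the column space of $[B,AB,\dots,A^kB]$.

Given $T>0$, the goal is to make (1) fixed-time stable with the constant settling time $T$ by the feedback of [16]:
$$u=K_0x+K\,\mathbf d(-\ln T)\,\mathbf d\!\left(-\ln\left\|\frac{x}{\|x_0\|}\right\|_{\mathbf d}\right)x\quad\text{if } x_0\ne0,\qquad u=K_0x\quad\text{if } x_0=0. \tag{3}$$
The stability notion, the dilation $\mathbf d$ and the homogeneous norm $\|\cdot\|_{\mathbf d}$ are defined next.

## 3 Preliminaries

### 3.1 Stability notions

For fixed $x_0\neq 0$, the right-hand side $f$ of the closed loop will be continuous for $x\ne0$. Solutions are understood in the sense of Filippov [7], forward in time. They are locally absolutely continuous functions with $\dot x\in F(x)$ almost everywhere, where $F(x)=\{f(x)\}$ for $x\neq0$. In particular, a solution is $C^1$ wherever it does not vanish. As in [16], $F(0)$ is obtained by admitting the controls
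$$u\in\{K\mathbf d(-\ln T)v:\ \|v\|\le\|x_0\|\}\quad\text{at } x=0. \tag{4}$$
The only property of $F(0)$ used below is $0\in F(0)$.

**Definition 1.** The closed loop is *fixed-time stable with the constant settling time $T$* if, for some $\alpha\in\mathcal K$, every solution satisfies

- $\|x(t)\|\le\alpha(\|x_0\|)$ for $t\ge0$;
- $x(t)=0$ for $t\ge T$;
- $x(t)\ne0$ for $0\le t<T$, provided that $x_0\ne0$.

### 3.2 Linear dilations and the canonical homogeneous norm

An anti-Hurwitz matrix $G$ generates the *dilation* $\mathbf d(s)=e^{sG}$, so that $\mathbf d(-\ln\theta)=\theta^{-G}$. The *canonical homogeneous norm* [12] induced by a norm $\|\cdot\|$ is defined by $\|0\|_{\mathbf d}=0$ and, for $x\neq 0$, by $\|x\|_{\mathbf d}=v$, where $v>0$ solves $\|v^{-G}x\|=1$. The next lemma will show that it is well defined in our case.

**Lemma 1.** *Let $G$ be anti-Hurwitz and let $r>0$. Let $\langle\cdot,\cdot\rangle$ be an inner product, with norm $|\cdot|$, such that $\langle z,Gz\rangle>0$ for $z\ne0$. Then for each $x\ne0$ the equation $|\theta^{-G}x|=r$ has a unique root $\theta=\Theta(x)>0$. With $\Theta(0)=0$, the function $\Theta$ is continuous on $\mathbb R^n$, is $C^1$ away from the origin, and satisfies*
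$$\Theta(x)\le c\iff|c^{-G}x|\le r\qquad\text{for all } c>0. \tag{5}$$

*Proof.* Let $x\ne0$ and $z=\theta^{-G}x$. Then $\partial_\theta|z|^2=-2\langle z,Gz\rangle/\theta<0$. Since $G$ is anti-Hurwitz, $|z|$ decreases from $\infty$ to $0$ as $\theta$ runs over $(0,\infty)$. This gives the unique root and (5). The implicit function theorem gives the smoothness. By (5), for every $c>0$ we have $\Theta\le c$ near the origin, so $\Theta$ is continuous there. ∎

### 3.3 Duality

We use two standard facts about finite-dimensional spaces.

**(D1) Fredholm alternative.** Let $\Lambda$ be a linear map. A vector lies in the range of $\Lambda$ if every linear functional vanishing on the range vanishes at this vector. A linear functional vanishing on $\ker\Lambda$ has the form $\ell\circ\Lambda$ for some linear functional $\ell$.

**(D2) Separation.** If a linear space $L$ of symmetric matrices contains no positive definite matrix, then there is a non-zero $S\succeq0$ such that $\operatorname{tr}(SQ)=0$ for all $Q\in L$.

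Indeed, $L$ lies in a hyperplane $\{Q:\operatorname{tr}(SQ)=0\}$, with $S=S^\top\ne0$, that misses the open convex cone $\{Q\succ0\}$. Choose the sign of $S$ so that $\operatorname{tr}(SQ)>0$ on this cone. Letting $Q\to vv^\top$ gives $v^\top Sv\ge0$.

## 4 Prescribed-time Stabilization by Homogeneous Feedback

### 4.1 The delay-free plant

The following is Theorem 2 of [16]. The degree $\mu=-1$ in claims 3) and 4) is fixed there in the text preceding the theorem.

**Theorem 1.** *Let the pair $\{A,B\}$ be controllable, $\tau=0$ and $T>0$.*

**1)** *The equation*
$$AG_0-G_0A+BY_0=A,\qquad G_0B=0 \tag{6}$$
*has a solution $G_0\in\mathbb R^{n\times n}$, $Y_0\in\mathbb R^{m\times n}$. For every solution and every $\mu\le1/\tilde n$, the matrix $G_{\mathbf d}=I_n+\mu G_0$ is anti-Hurwitz and $G_0-I_n$ is invertible. With $K_0=Y_0(G_0-I_n)^{-1}$, the matrix $A_0=A+BK_0$ satisfies*
$$A_0G_{\mathbf d}=(G_{\mathbf d}+\mu I_n)A_0,\qquad G_{\mathbf d}B=B. \tag{7}$$

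**2)** *For all such $G_0$, $Y_0$ and $\mu$, the system*
$$\begin{gathered}A_0X+XA_0^\top+BY+Y^\top B^\top+G_{\mathbf d}X+XG_{\mathbf d}^\top=0,\\ G_{\mathbf d}X+XG_{\mathbf d}^\top\succ0,\qquad X\succ0\end{gathered} \tag{8}$$
*has a solution $X\in\mathbb R^{n\times n}$, $Y\in\mathbb R^{m\times n}$.*

**3)** *Let $\mu=-1$, take any solutions of (6) and (8), and put*
$$K=YX^{-1},\qquad \mathbf d(s)=e^{sG_{\mathbf d}},\qquad \|x\|=\sqrt{x^\top\mathbf d^\top(-\ln T)X^{-1}\mathbf d(-\ln T)x}.$$
*Then the system (1), (3), with $\|\cdot\|_{\mathbf d}$ induced by this norm, is fixed-time stable with the constant settling time $T$.*

**4)** *The system in 3) has exactly one solution on $[0,\infty)$ for every $x_0\in\mathbb R^n$.*

Throughout the proof we write $G=G_{\mathbf d}$.

*Proof of 1).* **Solvability.** Suppose that $Z\in\mathbb R^{n\times n}$ and $W\in\mathbb R^{m\times n}$ satisfy
$$\operatorname{tr}\big(Z(AG_0-G_0A+BY_0)\big)+\operatorname{tr}(WG_0B)=0\qquad\text{for all } G_0,\,Y_0.$$
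By (D1), it suffices to show that $\operatorname{tr}(ZA)=0$. The coefficients of $Y_0$ and $G_0$ must vanish, so
$$ZB=0,\qquad ZA-AZ+BW=0.$$
Multiplying the second equation by $Z$ on the left gives $Z(ZA)=(ZA)Z$. Thus $Z$ commutes with $ZA$, and by induction $(ZA)^k=Z^kA^k$. Consequently,
$$Z^{k+1}A^kB=Z(ZA)^kB=(ZA)^kZB=0,\qquad k\ge0,$$
and (2) gives $Z^{\tilde n}=0$. Hence $(ZA)^{\tilde n}=Z^{\tilde n}A^{\tilde n}=0$. So $ZA$ is nilpotent and its trace is zero.

**Properties of solutions.** Write the first equation in (6) as
$$G_0A=A(G_0-I_n)+BY_0. \tag{9}$$
Let a complex row $w$ satisfy $wG_0=\lambda w$. If $\lambda\ne0$, then $G_0B=0$ gives $wB=0$, and then (9) gives $(wA)G_0=(\lambda+1)wA$. If none of $\lambda,\lambda+1,\dots,\lambda+\tilde n-1$ is zero, repeating this step gives $wA^kB=0$ for $0\le k<\tilde n$, so $w=0$ by (2).

The eigenvalues of $G_0$ therefore lie in $\{0,-1,\dots,1-\tilde n\}$. Thus $G_0-I_n$ is invertible, and the eigenvalues of $G$ are among the numbers
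$$\gamma_k=1-\mu k>0,\qquad 0\le k<\tilde n.$$
Finally, (9) and $G_0B=0$ give $G_0A_0=G_0A=A_0(G_0-I_n)$, and (7) follows.

*Proof of 2).* Put $M=A_0+G$ and, for symmetric $X$, put $\Lambda(X,Y)=MX+XM^\top+BY+Y^\top B^\top$. It suffices to find $(X,Y)\in\ker\Lambda$ with $Q=GX+XG^\top\succ0$, because then $X=\int_0^\infty e^{-sG}Qe^{-sG^\top}ds\succ0$.

Suppose that there is no such pair. By (D2), there is a non-zero $S\succeq0$ such that the functional $\operatorname{tr}\big(S(GX+XG^\top)\big)$ vanishes on $\ker\Lambda$. By (D1), this functional equals $\operatorname{tr}\big(Z\Lambda(X,Y)\big)$ for some symmetric $Z$. Comparing the coefficients of $Y$ and $X$, we obtain
$$ZB=0,\qquad SG+G^\top S=ZM+M^\top Z. \tag{10}$$

Let $B_k=A_0^kB$. By (7), $GB_k=\gamma_kB_k$, so $MB_k=B_{k+1}+\gamma_kB_k$ for $0\le k<\tilde n$. Assume that $ZB_k=0$ for some $k<\tilde n$, as is the case for $k=0$.

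- Multiplying the second equation in (10) by $B_k^\top$ on the left and by $B_k$ on the right gives $2\gamma_kB_k^\top SB_k=0$. Since $\gamma_k>0$ and $S\succeq0$, we get $SB_k=0$.
- Multiplying the same equation by $B_k$ on the right only now gives $ZB_{k+1}=0$.

By induction, $SA_0^kB=0$ for $0\le k<\tilde n$. Hence $S=0$ by (2), a contradiction.

*Proof of 3) and 4).* If $x_0=0$, the closed loop is $\dot x=A_0x$, and its only solution is zero. Let $x_0\ne0$. Put $\langle v,w\rangle=v^\top X^{-1}w$, let $|\cdot|$ be the corresponding norm, and put $H=A_0+BK+G$. Multiplying (8) by $X^{-1}$ on both sides gives
$$\langle z,Hz\rangle=0,\qquad\langle z,Gz\rangle>0\qquad\text{for } z\ne0. \tag{11}$$

Take $\Theta$ from Lemma 1 with $r=\|x_0\|$. Since $\|x\|=|T^{-G}x|$, the equation $\|v^{-G}x/r\|=1$ reads $|(Tv)^{-G}x|=r$. Hence $\|x/r\|_{\mathbf d}=\Theta(x)/T$ and $\Theta(x_0)=T$. For $x\neq0$ the closed loop is therefore
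$$\dot x=A_0x+BK\,\Theta(x)^{-G}x. \tag{12}$$

By (7) with $\mu=-1$, we have $A_0\theta^G=\theta^{G-I_n}A_0$ and $B=\theta^{G-I_n}B$. So, for any $C^1$ functions $\theta(t)>0$ and $z(t)$, the function $x=\theta^Gz$ satisfies the identity
$$\dot x-A_0x-BKz=\theta^{G-I_n}\big(\theta\dot z-Hz+(1+\dot\theta)Gz\big). \tag{13}$$

Let $x$ be any solution of the closed loop. The function $\theta(t)=\Theta(x(t))$ is continuous and non-negative, and $\theta(0)=T$. Wherever $\theta>0$, put $z=\theta^{-G}x$. There $|z|=r$, and (12), (13) give
$$\theta\dot z=Hz-(1+\dot\theta)Gz.$$
Take the inner product with $z$. Since $\langle z,\dot z\rangle=0$, (11) yields $\dot\theta=-1$. Thus $\theta=T-t$ on $[0,T]$. After that $\theta$ stays at zero, because it is continuous and decreases wherever it is positive. On $[0,T)$ we are left with the linear equation $(T-t)\dot z=Hz$, so necessarily
$$x(t)=\begin{cases}(T-t)^{G}\left(\dfrac{T}{T-t}\right)^{H}T^{-G}x_0,& 0\le t<T,\\[2mm] 0,& t\ge T.\end{cases} \tag{14}$$

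Conversely, define $x$ by (14). On $[0,T)$ the function $z=(T-t)^{-G}x$ solves $(T-t)\dot z=Hz$, so $|z|\equiv r$ by (11). Hence $\Theta(x(t))=T-t$, and (13) shows that $x$ solves (12). As $t\uparrow T$, $x(t)$ tends to zero and $\dot x=A_0x+BKz$ stays bounded, so $x$ is Lipschitz on $[0,\infty)$. Since $0\in F(0)$, it is a solution. This proves 4).

The solution (14) vanishes exactly for $t\ge T$. Moreover, $\Theta(x(t))\le T$, which by (5) means $\|x(t)\|\le\|x_0\|$. This proves 3). ∎

**Remark 1.** The proofs of 1) and 2) establish existence without producing the matrices. As in [16], the parameters are computed by solving (6) and (8), and any solutions will do.

### 4.2 The plant with an input delay

For robustness, and for the plant with a delay, [16] modifies (3) by freezing the gain outside the ball $\|x\|\le\|x_0\|$. In the notation of the last proof, the modified feedback is
$$u_{\rm ct}(x,x_0)=K_0x+K\big(\min\{T,\Theta(x)\}\big)^{-G}x\quad\text{if } x_0\neq0,\qquad u_{\rm ct}(x,0)=K_0x+KT^{-G}x,$$
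with the convention (4) at $x=0$. For $\tau>0$ it is applied to Artstein's predictor [1]
$$y(t)=e^{A\tau}x(t)+\int_{-\tau}^0e^{-A\sigma}Bu(t+\sigma)\,d\sigma.$$
The settling-time results of [16] for this feedback, in the absence of perturbations, follow from Theorem 1.

**Corollary 1.** *Let the parameters be chosen as in claim 3) of Theorem 1.*

- *If $\tau=0$, then the system (1) with $u=u_{\rm ct}(x,x_0)$ has the unique solution (14).*
- *If $\tau>0$, $u=0$ on $(-\tau,0)$ and $u(t)=u_{\rm ct}(y(t),y(0))$ for $t\ge0$, then (1) has a unique state trajectory for each $x_0$ and is fixed-time stable with the constant settling time $T+\tau$.*

*Proof.* Let $\tau=0$. For $x_0=0$ the closed loop is linear and its solution is zero, so let $x_0\ne0$. Wherever $\|x\|>\|x_0\|$, the identity (13) with $\theta\equiv T$ gives $T\dot z=Hz-Gz$, so $\|x\|=|z|$ decreases by (11). Hence no solution leaves the ball $\|x\|\le\|x_0\|$. On this ball $u_{\rm ct}$ coincides with (3), which proves the first claim.

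Let $\tau>0$. For any locally bounded measurable input vanishing on $(-\tau,0)$, variation of constants gives $x(t)=e^{At}x_0$ on $[0,\tau]$ and $y(t)=x(t+\tau)$ for $t\ge0$. Thus $\dot y=Ay+Bu$ and $y(0)=e^{A\tau}x_0$. By the first claim, the feedback forces $y$ to be the function (14) with $e^{A\tau}x_0$ in place of $x_0$. The input that generates this function, taken to be zero for $t\ge T$, satisfies the feedback law.

If $x_0\neq0$, then $x(t)$ therefore vanishes exactly for $t\ge T+\tau$. In all cases $\|x(t)\|\le\max_{0\le s\le\tau}\|e^{As}x_0\|$, which gives Lyapunov stability. ∎

## 5 Example

The harmonic oscillator simulated in [16] has
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
The equation (6) is solved by $G_0=\operatorname{diag}(-1,0)$ and $Y_0=(-2\;\;0)$. For $\mu=-1$ this gives $G=\operatorname{diag}(2,1)$ and $K_0=(1\;\;0)$. The solution of (8) used in [16] corresponds to
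$$X=\begin{pmatrix}1&-2\\-2&5.5\end{pmatrix},\qquad K=(-5.5\;\;-3),\qquad H=\begin{pmatrix}2&1\\-5.5&-2\end{pmatrix}.$$
Here $H^2=-\omega^2I_2$ with $\omega=\sqrt{3/2}$. For $T=1$ and $0\le t<1$, the formula (14) becomes
$$x(t)=\begin{pmatrix}(1-t)^2&0\\0&1-t\end{pmatrix}\left(\cos(\omega s)\,I_2+\frac{\sin(\omega s)}{\omega}\,H\right)x_0,\qquad s=-\ln(1-t).$$
The middle factor is bounded and invertible, so every non-zero trajectory reaches the origin exactly at $t=1$.

## 6 Conclusions

All four claims of the theorem of Polyakov and Krstic have been proved for an arbitrary controllable pair in its original coordinates. Beyond matrix algebra and calculus, the proof uses only the Fredholm alternative, a separating hyperplane and the implicit function theorem. The constant settling time for a known input delay with zero initial control follows as a corollary. The robustness estimates of [16] are separate results and are not treated here.
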